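# CAUSALLY ATTAINABLE OUTCOME CONFOUNDING BRIDGES UNDER POSITIVITY AND STRICT OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the observed proximal bridge equation has many solutions, a policy can be chosen by minimizing worst-case regret over their convex set. However, only solutions that arise from a compatible causal model can cause regret. In this paper, we ask whether these causal bridges also form a convex set, and we find that the answer depends on the form of overlap. Suppose that the latent propensity is only required to lie in $(0,1)$ and that the observed law has product support. A solution is then causal if the conditional mean of each arm's bridge, taken in the opposite arm, is interior to the outcome range, and only if it lies in that range. In particular, every solution is causal when the outcome is unbounded in both directions. For bounded outcomes, the characterization gives a convex learner with root-n excess causal regret. These conclusions fail if the latent propensity is bounded away from zero and one. For every rational bound below one half, identified sets of strictly positive laws approximate every compact subset of a fixed interval, and minimizing causal regret to constant accuracy is NP-hard. If the observed law may contain zeros, deciding whether any compatible model exists is complete for the existential theory of the reals. No result restricts the number of latent states.

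## 1 INTRODUCTION

A treatment policy learned from confounded data should perform well in every causal model that could have produced those data. Proximal causal inference describes such models through two proxies of the hidden confounder and an outcome confounding bridge (Miao et al., 2018). The bridge solves a latent equation, which conditions on the confounder. It therefore also solves an observed equation, which conditions on the treatment proxy. When the observed equation has many solutions, Anonymous (2026) minimizes worst-case regret over all of them. We call that work the source paper. Its dual program and learning rate rely on the convexity of the solution set.

Causal regret depends on a possibly smaller set. We call a solution *causal* if it solves the latent equation in some model that reproduces the data. The source paper exhibits a solution that is not causal, carries an undetermined gap $g_{\mathrm{bc}}$ in its causal guarantee, and leaves a description of the causal solutions to future work.

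The form of such a description depends on an issue that, to our knowledge, has not been raised. Two causal bridges come with two different confounders, and a mixture of the two models need not have any bridge. An average of causal bridges therefore has no evident reason to be causal. The two treatment arms also interact, because overlap requires every latent state to occur in both. We thus ask: *Is the set of causal bridges convex, and does it matter whether the latent propensity is merely in $(0,1)$ or is bounded away from the endpoints?*

We show that the distinction is decisive. Under positivity and product support, the latent model adds only linear inequalities to the observed equation, apart from boundary cases. Under strict overlap, or with structural zeros, the latent model can multiply bridge values and thereby encode polynomial equations.

We make three **contributions**. **(i)** We characterize causal bridges under positivity for discrete or continuous variables, without completeness or rank conditions. This determines $g_{\mathrm{bc}}$ and shows that it vanishes for outcomes unbounded in both directions. **(ii)** We give a convex learner whose excess causal regret is $O(n^{-1/2})$, with no gap term. **(iii)** We prove universality and hardness under strict overlap. The identified set of a treatment effect can be disconnected in an arbitrary way, and hardness persists for one fixed, strictly positive law of the outcome, treatment and proxies.

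## 2 RELATED WORK

**Proximal learning and nonunique bridges.** Completeness makes the observed and latent bridge sets equal, and a treatment bridge makes their difference harmless (Kallus et al., 2021). Zhang et al. (2023) and Bennett et al. (2022) study functionals that are constant over the observed solutions. Constancy is sufficient for causal identification, and we give conditions under which it is necessary. Ghassami et al. (2023) derive bounds from nonnegative bridges. Section 4.1 obtains the sharp form of their outcome-proxy bound. The closest result is Proposition 4 of the source paper, which shows that $g_{\mathrm{bc}}=0$ if every solution is causal but does not determine when this happens.

**Treatment choice under bounded confounding.** Strict latent overlap is an absolute version of the marginal sensitivity model (Tan, 2006). Without proxies, that model has tractable sharp bounds and policy learners (Dorn & Guo, 2023; Kallus & Zhou, 2018). Splitting a population into two groups with extreme propensities, as in Lemma 6, is a known device in this literature (see, for example, Qi & Xiong, 2026). Our inequalities apply the range argument of Manski (1990) within proxy strata, and our latent variable includes a response type in the sense of Balke & Pearl (1997). The truncation in Lemma 7 follows an idea used to construct martingale measures with bounded densities (Dalang et al., 1990; Kabanov & Stricker, 2001).

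**Complexity of causal identification.** Discrete causal bounds can be written as polynomial programs (Duarte et al., 2024). Hardness over the reals is known for causal languages that contain multiplication (Mossé et al., 2024) and for linear structural models whose graph is part of the input (Dörfler et al., 2024). Universality is known for nonnegative factorizations with a prescribed number of factors (Shitov, 2016). In our problem the causal assumptions are fixed, the bridge equation is linear, and the latent cardinality is free. Multiplication by parallel vectors goes back to von Staudt and underlies the universality theorem of Mnëv (1988). The new step is to realize it inside the proximal model.

## 3 PROBLEM SETUP

### 3.1 Observed and causal bridges

The observation $(Y,A,Z,W,X)$ has law $P$. It consists of an integrable outcome, a binary treatment, a treatment proxy, an outcome proxy, and covariates. All spaces are standard Borel. A bridge is a pair $h=(h_0,h_1)$ of integrable functions of $(W,X)$. With $\mathsf S=(A,Z,X)$, the observed equation is

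$$\mathbb E[Y-h_A(W,X)\mid \mathsf S]=0. \tag{1}$$

We use the causal model of the source paper.

**Assumption 1** (Proximal model with bridge $h$). *The potential outcomes are integrable and $Y=Y(A)$. For a latent variable $U$ and $a=0,1$,*

$$Y(a)\perp A\mid U,X,\qquad Y\perp Z\mid A,U,X,\qquad W\perp (A,Z)\mid U,X.$$

*Moreover, $0<P(A=1\mid U,X)<1$ and $\mathbb E[Y-h_a(W,X)\mid A=a,U,X]=0$.*

Let $\mathcal K_0$ contain every $h$ for which some model with observed law $P$ satisfies Assumption 1. These are the causal bridges under *positivity*. For $0<\eta<1/2$, the set $\mathcal K_\eta$ additionally requires *strict overlap*,

$$\eta\le P(A=1\mid U,X)\le 1-\eta .$$

The models that we construct for Theorem 1 and for the reductions also satisfy the stronger independence

$$(W,Y(0),Y(1))\perp(A,Z)\mid U,X. \tag{2}$$

Our necessary conditions use only Assumption 1. Thus the characterization and hardness results hold under either formulation.

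### 3.2 Policy comparisons and causal regret

A policy $\pi$ in a class $\Pi$ treats with probability $\pi(X)$. In a model with bridge $h$, its value is $L_\pi(h)=\mathbb E[\pi h_1+(1-\pi)h_0]$. For a set $\mathcal A$ of bridges, put

$$R(\pi;\mathcal A)=\sup_{h\in\mathcal A}\ \sup_{\pi'\in\Pi}\{L_{\pi'}(h)-L_\pi(h)\}.$$

Fix a convex bridge class $\mathcal H$, and let $\mathcal C$ be the set of solutions of Equation (1) in $\mathcal H$. The source paper minimizes $R_0=R(\cdot\,;\mathcal C)$. Causal regret is $R_{\mathrm{ca}}^\eta=R(\cdot\,;\mathcal K_\eta\cap\mathcal H)$, and we write $R_{\mathrm{ca}}$ when $\eta=0$. Excess regret is regret minus its infimum over $\Pi$. When contrasts are bounded over $\mathcal H$, the gap between the two sets is

$$g_{\mathrm{bc}}=\sup_{\pi,\pi'\in\Pi}\Big\{\sup_{\mathcal C}(L_{\pi'}-L_\pi)-\sup_{\mathcal K_0\cap\mathcal H}(L_{\pi'}-L_\pi)\Big\}.$$

## 4 METHOD

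We first describe $\mathcal K_0$ through observed moments. We then use the description to learn a policy.

### 4.1 A cross-arm characterization of causal bridges

Let $F_{a,x}$ be the law of $Y$ given $A=a,X=x$.

**Assumption 2** (Product support). *We have $0<P(A=1\mid X)<1$ and $\mathbb E\int|y|\,F_{a,X}(dy)<\infty$ for both $a$. For almost every $(a,z,x)$, the law of $(W,Y)$ given $\mathsf S=(a,z,x)$ has the same null sets as $P_{W\mid X=x}\otimes F_{a,x}$.*

The support condition holds whenever $(Y,A,Z,W)$ has a positive density given $X$ with respect to a product measure. The density need not be bounded above or below.

Let $I_a(x)$ be the smallest interval with $F_{a,x}$-probability one. It contains an endpoint exactly when that endpoint is an atom. Write $I_a^\circ(x)$ for its relative interior and $\bar I_a(x)$ for its closure. Define the *cross-arm mean*

$$c_a^h(Z,X)=\mathbb E[h_a(W,X)\mid A=1-a,Z,X].$$

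Conditions on $c_a^h$ are understood to hold almost surely on $\{A=1-a\}$, for both $a$. A solution of Equation (1) is *interior* if $c_a^h\in I_a^\circ(X)$.

**Theorem 1** (Causal bridges under positivity). *Suppose Assumption 2 holds.*

*(a) Every $h\in\mathcal K_0$ solves Equation (1) and satisfies $c_a^h\in I_a(X)$.*

*(b) Every interior solution belongs to $\mathcal K_0$. Hence the conditions in (a) are necessary and sufficient when the outcome has no atoms at the endpoints of its range.*

*(c) Let $Y$ be binary and $W,Z$ be finite, with $P(y,a,z,w\mid X)\ge p>0$. A solution with $c_a^h\in[d,1-d]$, $d>0$, belongs to $\mathcal K_{pd/2}$, and $2|\mathcal Z|^2$ latent states suffice.*

Appendix A proves the theorem. Part (a) holds because $c_a^h$ averages latent outcome means. For part (b), we complete each arm with a counterfactual outcome whose mean is $c_a^h$. The difficulty is then positivity: both arms must be mixtures of the same latent states, and each state must satisfy both bridge equations. Lemma 7 supplies such a decomposition even when the likelihood ratio between the arms is unbounded.

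The theorem leads to the convex set

$$\mathcal L=\{h\in\mathcal C: c_a^h\in\bar I_a(X)\text{ for }a=0,1\}.$$

**Corollary 2** (Exact causal regret). *Suppose Assumption 2 holds and $\mathcal C$ contains an interior solution.*

*(a) Every linear functional has the same supremum over $\mathcal K_0\cap\mathcal H$ as over $\mathcal L$. In particular, $R_{\mathrm{ca}}=R(\cdot\,;\mathcal L)$.*

*(b) If $I_a(X)=\mathbb R$ for both $a$, then $\mathcal K_0\cap\mathcal H=\mathcal C$. Thus $R_{\mathrm{ca}}=R_0$ and $g_{\mathrm{bc}}=0$.*

*(c) In case (b), a policy contrast is causally identified if and only if it is constant over $\mathcal C$. The same holds if $(Z,X)$ is finite and no $F_{a,x}$ is a point mass.*

The generating bridge is interior whenever its latent outcome means lie in $I_a^\circ(X)$. In the counterexample of the source paper's Appendix A.3, each $F_{a,x}$ is a point mass, which is the case excluded in (c).

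As an illustration, take finite $W,X$, constant $Z$, a nonnegative outcome, and nonnegative bridges. Over $\mathcal C$, the mean $c_a^h(x)$ ranges between the smallest and largest values of

$$\mathbb E[Y\mid A=a,X=x]\,\frac{P(w\mid A=1-a,x)}{P(w\mid A=a,x)}$$

as $w$ varies. The bridge $\mathbb E[Y\mid A=a,X]$ is interior. Sharp bounds on $\mathbb E[Y(a)\mid A=1-a]$ therefore truncate these endpoints to $\bar I_a(x)$ and then average over $x$. Theorem 1 of Ghassami et al. (2023) truncates after averaging.

### 4.2 Finite features and empirical policy learning

Let $(Z,X)$ be finite and $\bar I_a(x)=[0,1]$. Following the source paper, take $h_{\theta,a}=\theta_a^\top\phi_a(W,X)$ with $\|\theta\|\le B$, and $\Pi=\operatorname{conv}\{p_1,\dots,p_J\}$. Assume $\|\phi_a\|\le\kappa$ with $\kappa\ge1$. A policy contrast equals $r_{\pi'-\pi}^\top\theta$, where $r_\delta=\mathbb E[\delta(X)(-\phi_0^\top,\phi_1^\top)^\top]$.

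For each value $s$ of $\mathsf S$, write $1_s=1\{\mathsf S=s\}$. Within the ball, $\mathcal L$ is defined by

$$\pm\mathbb E[1_s(h_{\theta,A}-Y)]\le0,\qquad \mathbb E[1_s(h_{\theta,1-A}-1)]\le0,\qquad -\mathbb E[1_sh_{\theta,1-A}]\le0. \tag{3}$$

Stack these constraints as $M^\top\theta\le v$, and let hats denote averages over $n$ independent observations. The learner solves

$$\min_{\pi\in\Pi,\,t,\,\beta_1,\dots,\beta_J}t\quad\text{subject to}\quad \beta_j\ge0,\quad \|\beta_j\|\le\Lambda,\quad \widehat v^\top\beta_j+B\|\widehat r_{p_j-\pi}-\widehat M\beta_j\|\le t\quad(j\le J). \tag{4}$$

This second-order cone program extends the source paper's dual with multipliers for the cross-arm inequalities.

## 5 THEORETICAL ANALYSIS

We first show that Equation (4) learns the causal target. We then show what happens when product support is dropped or positivity is strengthened.

### 5.1 Finite-sample excess causal regret

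**Theorem 3** (Root-n causal regret). *In the setting of Section 4.2, suppose Assumption 2 holds. Let a solution $\theta^\circ$ of Equation (1) satisfy the ball constraint and the cross-arm inequalities in Equation (3) with slack $\zeta>0$. Let $s_*$ be the smallest nonzero singular value of the map $\theta\mapsto(\mathbb E[1_sh_{\theta,A}])_s$. If*

$$\Lambda\ge\sqrt2\,\kappa\Big\{\frac1{s_*}+\frac{2B}{\zeta}\Big(1+\frac{\kappa}{s_*}\Big)\Big\}$$

*and $\widehat\pi$ solves Equation (4) to accuracy $e_{\mathrm{opt}}$, then*

$$\mathbb E R_{\mathrm{ca}}(\widehat\pi)-\inf_{\pi\in\Pi}R_{\mathrm{ca}}(\pi)\le\frac{4\{B\kappa\sqrt{2J}+\Lambda(B\kappa+1)\}}{\sqrt n}+e_{\mathrm{opt}}.$$

Appendix B proves the theorem. The corresponding bound in the source paper, its Equation (12), contains the nonvanishing term $g_{\mathrm{bc}}$. Section 6 gives a design in which that paper's learner is inconsistent for the causal target.

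### 5.2 Universality and hardness under strict overlap

A *table* is a law with rational probabilities, binary $Y$, finite $W,Z$, and constant $X$. Let $\mathcal E_\eta(P)=\{\mathbb E[h_1-h_0]:h\in\mathcal K_\eta\}$ be the identified set of the average treatment effect. Fix a rational $\eta\in[0,1/2)$ and put

$$\tau=(1-2\eta)/16.$$

**Theorem 4** (Universality of identified sets).

*(a) Let $\mathcal T\subseteq[-\tau,\tau]$ be a nonempty finite union of closed intervals, possibly single points, with algebraic endpoints. There is a table with $\mathcal E_0(P)=\mathcal E_\eta(P)=\mathcal T$.*

*(b) Let $\eta>0$. For every nonempty compact $\mathcal T\subseteq[-\tau,\tau]$, there are strictly positive tables for which $\mathcal E_\eta(P)$ is arbitrarily close to $\mathcal T$ in Hausdorff distance.*

For example, the data can imply that the effect is $-\tau$ or $\tau$ and exclude everything between. Conversely, the identified set of any table is a finite union of intervals whose finite endpoints are algebraic (Appendix C.4). Part (a) therefore lists all nonempty closed identified sets within $[-\tau,\tau]$.

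In the next result, $\Pi$ consists of the constant treatment probabilities, and $\mathcal H$ is unrestricted except in part (c). The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to solvability of polynomial systems over the reals. It contains NP.

**Theorem 5** (Hardness of causal regret).

*(a) Deciding whether a table has $\mathcal K_\eta\ne\varnothing$ is $\exists\mathbb R$-complete. It is $\exists\mathbb R$-hard to distinguish $\mathcal E_\eta(P)=\{-\tau,\tau\}$ from $\mathcal E_\eta(P)=\{-\tau\}$.*

*(b) Let $\eta>0$. Given a strictly positive table with $\mathcal K_\eta\neq\varnothing$, it is NP-hard to find a policy whose excess $R_{\mathrm{ca}}^\eta$ is at most $\tau/5$.*

*(c) Let $\eta>0$. There is one strictly positive table $P^\star$, depending only on $\eta$, for which the policy problem in (b) remains NP-hard in the following form. The variables $(Y,A,Z,W)$ have law $P^\star$ and are independent of a finite $X$. The input is the law of $X$ and a finite-feature ball $\mathcal H$ that contains a bridge in $\mathcal K_\eta$.*

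Appendix C proves both theorems with one construction. Regard $h(w)=(h_0(w),h_1(w))$ as a vector in the plane. Suppose a treated stratum of $Z$ puts equal mass on three proxy values $w_1,w_2,w_3$, while no control stratum contains both $w_1$ and $w_2$. Suppose also that $Y=0$ in all strata containing $w_1$. Each latent state also occurs in the control arm, with the same law of $W$, so it must omit $w_1$ or $w_2$. Summing the latent equations over the states in the treated stratum that contain $w_1$ gives

$$h(w_1)+t\,h(w_3)=0\quad\text{for some }t\in[0,1]. \tag{5}$$

The unknown $t$ is common to both coordinates. With $h(w_1)=(\xi_i,\xi_k)$ and $h(w_3)=-(1,\xi_j)$, Equation (5) forces $\xi_k=\xi_i\xi_j$.

Now fill the empty cells with total mass $\epsilon$. Under positivity, this constraint disappears, because a latent state can use an arbitrarily small part of the new control mass. Under strict overlap, the states that rely on this mass have total probability $O(\epsilon/\eta)$. Equation (5) then survives approximately.

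## 6 EXPERIMENTS

### 6.1 Experimental setup

We apply Corollary 2 to four designs of the source paper, keeping its bridge and policy classes. All four laws are strictly positive. The results are analytic population calculations under positivity and involve no simulation. Appendix D gives the details.

### 6.2 Main results

Table 1: **Observed and causal ranges of the average treatment effect.** The causal column gives the closure of the identified set.

| Design (appendix of the source paper) | Observed bridges | Causal bridges | $g_{\mathrm{bc}}$ |
|---|---|---|---|
| Bridge selection (D.2, main setting) | $[-.167,\ .354]$ | $[-.167,\ .354]$ | $0$ |
| Criterion (D.3) | $[-.074,\ .254]$ | $[-.074,\ .254]$ | $0$ |
| Joint restrictions (D.4.2) | $[-.180,\ .180]$ | $[-.180,\ .180]$ | $0$ |
| Two worlds (D.5) | $[-.452,\ 1.444]$ | $[-.220,\ .780]$ | $.664$ |

**Three designs have no gap.** In the first three rows, the objective reported by the source paper is exactly worst-case causal regret.

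**The two-world design has a different causal optimum.** The source paper gives $[-.22,.78]$ as an outer bound and notes that the proxy restrictions might tighten it. They do not, and its lower bound on $g_{\mathrm{bc}}$ is an equality. The causal minimax policy treats with probability $.78$ and has regret $.1716$. The source paper's learner converges to probability $.7614$, whose causal regret is $.1861$. By Theorem 3, the excess causal regret of Equation (4) tends to zero.

## 7 CONCLUSION

Under positivity and product support, the observed equation and cross-arm inequalities determine causal regret. Causal minimax regret is then a convex problem. Strict overlap or structural zeros allow the same model to encode polynomial systems. Unless P = NP, no general and efficient method can then minimize causal regret to arbitrarily small constant accuracy.

**Limitations and future work.** For outcomes with endpoint atoms, Theorem 1 does not classify bridges whose cross-arm means reach an endpoint. These bridges do not affect regret when an interior solution exists. Theorem 3 requires finite $(Z,X)$ and a radius that depends on population quantities. The hard laws have many proxy levels and some cells that are small relative to $\eta$. We do not settle the complexity for binary proxies, or whether strictly positive tables are $\exists\mathbb R$-hard.

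## REFERENCES

M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *STOC*, 2018.

Anonymous. Proximal policy learning with nonunique outcome confounding bridges. Under review at ICLR 2027, 2026.

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 92, 1997.

A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.

R. Dalang, A. Morton, and W. Willinger. Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics and Stochastic Reports*, 29, 1990.

J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118, 2023.

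G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 119, 2024.

A. Ghassami, Y. Zhang, I. Shpitser, and E. Tchetgen Tchetgen. Partial identification of causal effects using proxy variables. arXiv:2304.04374, 2023 (revised 2026).

Y. Kabanov and C. Stricker. On equivalent martingale measures with bounded densities. *Séminaire de Probabilités XXXV*, 2001.

N. Kallus, X. Mao, M. Uehara, and Z. Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021.

N. Kallus and A. Zhou. Confounding-robust policy improvement. *NeurIPS*, 2018.

C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

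N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Topology and Geometry: Rohlin Seminar*, 1988.

M. Mossé, D. Ibeling, and T. Icard. Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 17, 2024.

Y. Qi and X. Xiong. The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197, 2026.

S. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13, 1975.

T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv preprint, 2016.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 101, 2006.

J. Zhang, W. Li, W. Miao, and E. Tchetgen Tchetgen. Proximal causal inference without uniqueness assumptions. *Statistics & Probability Letters*, 198, 2023.

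## A CAUSAL BRIDGES UNDER POSITIVITY

### A.1 Latent models from balanced measures

Fix $h$ and a covariate value, which we suppress. Put

$$D=(W,Y(0),Y(1)),\qquad \psi(D)=\big(Y(0)-h_0(W),\ Y(1)-h_1(W)\big)^\top.$$

A finite measure on the values of $D$ is *balanced* if $\psi$ is integrable and has integral zero.

A *component* consists of a nonzero balanced measure $\sigma_k$, weights $\alpha_{k0},\alpha_{k1}>0$, and proxy values $z_{k0},z_{k1}$. Countably many components of total mass one define a model by

$$P(U=k,A=a,D\in\cdot)=\alpha_{ka}\sigma_k,\qquad Z=z_{UA},\qquad Y=Y(A). \tag{6}$$

Given $U=k$, the law of $D$ is the normalization of $\sigma_k$ in both arms, and $Z$ is a function of $A$. Hence Equation (2) and Assumption 1 hold. The latent propensity is $\alpha_{k1}/(\alpha_{k0}+\alpha_{k1})$.

**Lemma 6** (Bounded likelihood ratio). *Let $Q_0,Q_1$ be balanced, with $\lambda Q_0\le Q_1$ and $\lambda Q_1\le Q_0$ for some $\lambda\in(0,1)$. Then $Q_a=\sum_k\alpha_{ka}\sigma_k$ for at most two components, with propensities $\lambda/(1+\lambda)$ and $1/(1+\lambda)$.*

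*Proof.* The measures $\sigma_a=(Q_a-\lambda Q_{1-a})/(1-\lambda^2)$ are nonnegative and balanced, and $Q_a=\sigma_a+\lambda\sigma_{1-a}$. Discard a measure if it is zero. □

**Lemma 7** (Unbounded likelihood ratio). *Let $Q_0,Q_1$ be nonzero balanced measures with the same null sets. There are nonzero balanced measures $\sigma_k$ and weights $\alpha_{ka}>0$ with $Q_a=\sum_{k\ge1}\alpha_{ka}\sigma_k$ for both $a$. They can be chosen measurably in any parameter on which $Q_0,Q_1,\psi$ depend measurably.*

*Proof.* We describe one step for an ordered pair $(Q,Q')$ of such measures. Write $|Q|$ for total mass and put $b=\psi/(1+\|\psi\|)$. For $n\ge1$, define

$$E_n=\{dQ/dQ'\le n\},\qquad v_n=\int_{E_n}\psi\,dQ,\qquad G_n=\int_{E_n}\psi b^\top dQ.$$

The matrices $G_n$ are positive semidefinite and increase with $n$. A vector in $\ker G_n$ is orthogonal to $\psi$ almost everywhere on $E_n$, and hence to $v_n$. Therefore $G_nG_n^+v_n=v_n$, where $G_n^+$ is the pseudoinverse.

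The kernels are eventually constant, so monotonicity makes $\|G_n^+\|$ bounded. Dominated convergence gives $v_n\to0$. Choose the least $n$ with $\|G_n^+v_n\|\le1/2$ and $Q(E_n)\ge|Q|/2$, and set

$$d\sigma=\tfrac12\,1_{E_n}\,(1-b^\top G_n^+v_n)\,dQ.$$

On $E_n$, this density lies in $[1/4,3/4]$. Consequently,

$$\int\psi\,d\sigma=0,\qquad |\sigma|\ge|Q|/8,\qquad \sigma\le\tfrac34Q,\qquad \sigma/n\le\tfrac34Q'.$$

Record $\sigma$ with weight $1$ for $Q$ and weight $1/n$ for $Q'$. The remainders $Q-\sigma$ and $Q'-\sigma/n$ are balanced and have the original null sets.

Repeat the step, exchanging the roles of the two remainders each time. Every two steps multiply each remaining mass by at most $7/8$. Both remainders therefore tend to zero in total variation, which gives the expansions.

Kernels on standard Borel spaces have jointly measurable Radon–Nikodym derivatives. Integration, pseudoinversion, and the choice of a least integer also preserve measurability. □

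### A.2 Proof of Theorem 1

**Necessity.** Let $\mu_a=\mathbb E[Y\mid A=a,U,X]$. The mean of an integrable law carried by an interval lies in that interval. Thus $\mu_a\in I_a(X)$ almost surely on $\{A=a\}$, and positivity extends this to the whole population. The latent equation and the independence of $W$ give

$$\mu_a=\mathbb E[h_a(W,X)\mid U,A,Z,X].$$

It follows that $c_a^h=\mathbb E[\mu_a\mid A=1-a,Z,X]\in I_a(X)$. Since $Y\perp Z\mid A,U,X$, both $Y$ and $h_A$ have conditional mean $\mathbb E[\mu_A\mid\mathsf S]$ given $\mathsf S$. This proves (a).

**Sufficiency.** Let $h$ be an interior solution.

*1. A counterfactual law with a prescribed mean.* Let $F=F_{a,x}$ have mean $\bar y$, and let $c\in I_a^\circ(x)$. If $c=\bar y$, put $F^c=F$. If $c>\bar y$, the law $F(\cdot\mid y>c)$ is well defined and has a finite mean $y^*>c$. Put

$$F^c=\frac{y^*-c}{y^*-\bar y}\,F+\frac{c-\bar y}{y^*-\bar y}\,F(\cdot\mid y>c).$$

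This law has mean $c$ and the same null sets as $F$. It stochastically dominates $F$, so the identity $|y|=y+2\max(-y,0)$ gives

$$\int|y|\,dF^c\le|c|+2\int|y|\,dF. \tag{7}$$

The case $c<\bar y$ is symmetric.

*2. Completing each arm.* For $s=(a,z,x)$, define a law $Q_s$ of $D$ as follows. The pair $(W,Y(a))$ has the observed law of $(W,Y)$ given $\mathsf S=s$. Independently, $Y(1-a)$ has law $F_{1-a,x}^c$ with $c=c_{1-a}^h(z,x)$.

Coordinate $a$ of $\psi$ has mean zero by Equation (1). The other coordinate has mean zero by the choice of $c$. Hence $Q_s$ is balanced. By Assumption 2, it has the same null sets as $P_{W\mid X=x}\otimes F_{0,x}\otimes F_{1,x}$, which does not depend on $(a,z)$.

*3. Constructing the confounder.* Draw $X$ from its observed law. Given $X$, draw independent $Z_0,Z_1$ with laws $P_{Z\mid A=0,X}$ and $P_{Z\mid A=1,X}$. Given $(x,z_0,z_1)$, apply Lemma 7 to

$$Q_a=P(A=a\mid x)\,Q_{(a,z_a,x)},\qquad a=0,1.$$

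Draw a component index $K$ together with $(A,D)$ as in Equation (6). Set $Z=Z_A$, $Y=Y(A)$, and $U=(Z_0,Z_1,K)$.

Given $(X,Z_0,Z_1)$, treatment has probability $P(A=1\mid X)$. Given also $A=a$, the law of $D$ is $Q_{(a,Z_a,X)}$. The model therefore has observed law $P$. It satisfies Equation (2), positivity, and the latent bridge equations. Finally, Equation (7) gives

$$\mathbb E|Y(a)|\le\mathbb E|Y|+\mathbb E|h_a|+2\,\mathbb E\!\int|y|\,F_{a,X}(dy)<\infty.$$

This proves (b).

In the setting of (c), each point has mass in $[pd,1]$ under both $Q_0$ and $Q_1$. Use Lemma 6 with $\lambda=pd$ in place of Lemma 7. Then $K$ takes at most two values and $\lambda/(1+\lambda)\ge pd/2$. □

### A.3 Proof of Corollary 2

Let $h^\circ\in\mathcal C$ be interior. Theorem 1(a) gives $\mathcal K_0\cap\mathcal H\subseteq\mathcal L$. For $h\in\mathcal L$ and $0<t\le1$, the bridge $(1-t)h+th^\circ$ is interior and hence causal. Letting $t\downarrow0$ proves (a). In (b), every solution is interior, which also gives the first claim of (c).

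In the finite case of (c), there are finitely many cross-arm conditions and each $I_a^\circ(x)$ is open. For any $h\in\mathcal C$, the bridge $h^\circ+t(h-h^\circ)$ is therefore interior for small $t>0$. A contrast that is constant over causal bridges must then agree at $h$ and $h^\circ$. The converse follows from inclusion. □

## B PROOF OF THE LEARNING GUARANTEE

We combine the penalty representation used in the source paper with an interior-point error bound of the kind given by Robinson (1975). Identify $\mathcal L$ with its coefficient vectors. The minimax theorem for a bilinear function on compact convex sets gives

$$S(r):=\min_{\beta\ge0,\ \|\beta\|\le\Lambda}\{v^\top\beta+B\|r-M\beta\|\}=\max_{\|\theta\|\le B}\{r^\top\theta-\Lambda\|(M^\top\theta-v)_+\|\}. \tag{8}$$

The same identity holds for the sample version $\widehat S$. Equation (4) minimizes $\widehat R(\pi)=\max_j\widehat S(\widehat r_{p_j-\pi})$.

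*1. Exactness.* Take $\|\theta\|\le B$ and let $e=\|(M^\top\theta-v)_+\|$. Its projection $\theta'$ onto the affine solution space of Equation (1) satisfies $\|\theta'-\theta\|\le e/s_*$ and $\|\theta'-\theta^\circ\|\le2B$. Each column of $M$ has norm at most $\kappa$. Thus $\theta'$ violates the ball constraint and each cross-arm inequality by at most $e'=e(1+\kappa/s_*)$. It follows that

$$\theta''=\frac{\zeta\theta'+e'\theta^\circ}{\zeta+e'}\in\mathcal L,\qquad \|\theta''-\theta\|\le\frac e{s_*}+\frac{2Be'}{\zeta}.$$

Since $\|r_\delta\|\le\sqrt2\kappa$, the condition on $\Lambda$ gives $r_\delta^\top\theta-\Lambda e\le r_\delta^\top\theta''$. Hence $S(r_\delta)=\max_{\mathcal L}r_\delta^\top\theta$. A worst comparator is a vertex, so Corollary 2 yields $\max_jS(r_{p_j-\pi})=R_{\mathrm{ca}}(\pi)$.

*2. Sampling error.* Equation (8) and linearity of $r_\delta$ in $\delta$ give

$$\sup_\pi|\widehat R(\pi)-R_{\mathrm{ca}}(\pi)|\le2B\max_j\|\widehat r_{p_j}-r_{p_j}\|+\Lambda\big(B\|\widehat M-M\|_F+\|\widehat v-v\|\big).$$

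The summands defining $\widehat r_{p_j}$, $\widehat M$, and $\widehat v$ have norms at most $\sqrt2\kappa$, $2\kappa$, and $2$. Bound the squared maximum by the sum of squares and apply Jensen's inequality. The expectation of the right side is then at most $2\{B\kappa\sqrt{2J}+\Lambda(B\kappa+1)\}/\sqrt n$. Excess regret is at most twice the uniform error plus $e_{\mathrm{opt}}$, which proves Theorem 3. □

## C UNIVERSALITY AND HARDNESS

A *system* $\Phi$ is a finite list of rational affine equations and product equations $\xi_k=\xi_i\xi_j$ in variables $\xi\in[0,1]^N$. Indices may repeat. Any rational polynomial equations on a cube can be put in this form by naming the partial products of their monomials. For bounded degree, this takes polynomial time. Throughout this appendix, $\|\cdot\|$ is the maximum norm.

**Proposition 8** (Encoding a system). *Given $\Phi$, one can compute in polynomial time a table $P^0$, a strictly positive table $P'$, an injective affine map $\xi\mapsto h^\xi$, and a rational $C\ge1$. For $P^\epsilon=(1-\epsilon)P^0+\epsilon P'$ with $0\le\epsilon<1$, they have the following properties.*

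*(i) For every $\xi\in[0,1]^N$, $\mathbb E_{P^\epsilon}[h_1^\xi-h_0^\xi]=(1-\epsilon)\tau(2\xi_1-1)$. If $\xi$ solves $\Phi$, then $h^\xi\in\mathcal K_\eta(P^\epsilon)$.*

*(ii) Every $h\in\mathcal K_0(P^0)$ equals $h^\xi$ for a solution $\xi$ of $\Phi$.*

*(iii) Let $\eta>0$, $C\epsilon/\eta\le1$, and $h\in\mathcal K_\eta(P^\epsilon)$. Some $\xi\in[0,1]^N$ satisfies every equation of $\Phi$ to within $C\epsilon/\eta$ and has $\|h-h^\xi\|\le C\epsilon/\eta$.*

Thus the causal bridges of $P^0$ form an affine copy of the solution set of $\Phi$. Appendices C.1–C.3 prove the proposition.

### C.1 The observed law

Put $\gamma=1/2-\eta$, so that $\tau=\gamma/8$. Let $e_0=(1,0)$ and $e_1=(0,1)$.

**Values of the outcome proxy.** The *primary* values of $W$ are $o_a$ and $b_{ia}$, for $a\in\{0,1\}$ and $i\le N$. Define

$$h^\xi(o_a)=e_a,\qquad h^\xi(b_{ia})=\xi_ie_a.$$

A *form* is a formal rational combination $f=\sum_bf_b\,b$ of primary values. For any bridge, write $h(f)=\sum_bf_bh(b)$. A *gate* is a pair of forms $(f,f')$. It is satisfied if $h(f)=t\,h(f')$ for some $t\in[0,1]$. We use the following gates.

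| Part of $\Phi$ | Gates |
|---|---|
| Variable $\xi_i$ | $(b_{i0},o_0)$, $\ (b_{i1},o_1)$, $\ (b_{i0}+b_{i1},\,o_0+o_1)$ |
| $\xi_k=\xi_i\xi_j$ | $(b_{i0}+b_{k1},\ o_0+b_{j1})$ |
| $\sum_ic_i\xi_i=c$ | $(\sum_ic_ib_{i0}-c\,o_0,\ 0)$ |

If $\xi$ solves $\Phi$, then $h^\xi$ satisfies every gate.

Each gate receives three new *derived* values $w_1,w_2,w_3$, which represent $f$, $f'-f$, and $-f'$. Two further derived values $w_+,w_-$ represent $o_0/2+b_{11}$ and $o_0/2+o_1-b_{11}$. If $w$ represents $f$, define $h^\xi(w)=h^\xi(f)$. Finally, each primary or derived value $w$ receives a new *mirror* $\bar w$, with $h^\xi(\bar w)=-h^\xi(w)$.

**Values of the treatment proxy.** Each block below has its own value of $Z$. A *cell* is a value of $(A,Z)$. The table lists the unnormalized measure of $W$ in each indicated arm, where $[w]$ is the unit mass at $w$ and $f_b^\pm=\max(\pm f_b,0)$.

| Block | Arms | Measure of $W$ | Outcome |
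|---|---|---|---|
| Anchor $a$, for $a=0,1$ | both | $[o_a]$ | $1\{A=a\}$ |
| Mirror of $w$ | both | $[w]+[\bar w]$ | $0$ |
| Definition of $w$ representing $f$ | both | $[\bar w]+\sum_b(f_b^+[b]+f_b^-[\bar b])$ | $0$ |
| Gate | treated | $[w_1]+[w_2]+[w_3]$ | $0$ |
| Reservoir $i$ of a gate, for $i=1,2$ | both | $\gamma^{-1}([w_i]+[\bar w_i]+[w_3]+[\bar w_3])$ | $0$ |

Multiply all these measures by the constant $\omega$ that makes their total mass $1/2$. The anchor and definition blocks show that

$$\omega\le1/8,\qquad 1+\|f\|_1\le1/(4\omega)\quad\text{for every represented form }f. \tag{9}$$

One *output* block has mass $1/4$ in each arm. In it, $Y$ is a fair coin independent of $W$. The values $w_\pm$ have probabilities $1/2$ in the treated arm and $(1\pm\gamma)/2$ in the control arm. This completes $P^0$. For each gate, inspection of the blocks gives the following property.

> **(S)** A control cell that gives positive $P^0$-mass to $w_1$ gives none to $w_2$ and has $Y=0$.

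Under $P'$, the four variables are independent, $A$ and $Z$ are uniform, and $Y$ is Bernoulli$(1/4)$. The law of $W$ is $\frac12\mathrm{Unif}+\frac14[o_0]+\frac14[o_1]$, where the uniform law covers all its values. Set $C=\omega^{-5}$. The whole construction has polynomial bit length.

### C.2 Solutions give causal models

Under every mirror, definition, gate, and reservoir block, $h^\xi$ integrates to zero. The two anchors make opposite contributions to $\mathbb E[h_1^\xi-h_0^\xi]$. We have $h^\xi(w_+)=(1/2,\xi_1)$ and $h^\xi(w_-)=(1/2,1-\xi_1)$, so the output block contributes $\gamma(2\xi_1-1)/8$. Under $P'$, mirrors cancel and $h^\xi$ has mean $(1/4,1/4)$. This proves the formula in (i).

Now let $\xi$ solve $\Phi$. Put $\lambda=(1-\gamma)^2$. Since $\lambda=(1/2+\eta)^2\ge2\eta\ge\eta/(1-\eta)$, Lemma 6 with this $\lambda$ gives propensities in $[\eta,1-\eta]$. We decompose every block into components.

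*Anchors, mirrors, and definitions.* Each block is one component with equal weights in the two arms. Its potential-outcome vector is $e_a$ for anchor $a$ and zero otherwise.

*Gates and reservoirs.* Set both potential outcomes to zero and omit the factor $\omega$. If $t$ satisfies the gate, then

$$\sigma_1=[w_1]+t[w_3],\qquad \sigma_2=[w_2]+(1-t)[w_3]$$

are balanced. Give $\sigma_i$ weight one in the treated gate cell and weight one in the control cell of reservoir $i$. These two components fill the gate cell. In reservoir $i$, the full treated measure $Q_1$ and the control remainder $Q_0=Q_1-\sigma_i$ are balanced. They satisfy $(1-\gamma)Q_1\le Q_0\le Q_1$, so Lemma 6 applies.

*Output.* In each arm, make $W,Y(0),Y(1)$ independent. Let all potential outcomes be fair coins, except that $Y(1)$ has mean $\{1+\gamma(2\xi_1-1)\}/2$ in the control arm. Both measures are balanced. Their ratio lies in $[(1-\gamma)^2,(1+\gamma)^2]\subseteq[\lambda,1/\lambda]$, so Lemma 6 applies again.

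*The positive table.* For each value of $Z$, the law $P'$ is one component with equal weights and independent Bernoulli$(1/4)$ potential outcomes.

Scale the components of $P^0$ by $1-\epsilon$ and those of $P'$ by $\epsilon$. Equation (6) gives the model required in (i).

### C.3 Causal models give solutions

We prove (ii) and (iii) together. Put $\vartheta=0$ in (ii), where $\epsilon=0$, and $\vartheta=\epsilon/\eta$ in (iii). In both cases $\epsilon\le\vartheta\le\omega^5$. Fix a model with bridge $h$ and define

$$\Delta=\vartheta(1+\|h\|)/\omega^2.$$

*1. Linear relations.* Equation (1) holds under $P^\epsilon$, and $P^0-P^\epsilon=\epsilon(P^0-P')$. For every cell $s$, therefore,

$$|\mathbb E_{P^0}[1_s(h_A-Y)]|\le2\epsilon(1+\|h\|)\le2\omega^2\Delta.$$

The anchor and mirror blocks give $h(o_a)=e_a$ and $h(\bar w)=-h(w)$ to within $2\omega\Delta$. A definition block then gives $h(w)=h(f)$ to within $2\omega\Delta(2+\|f\|_1)$. By Equation (9),

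$$\|h(o_a)-e_a\|\le\Delta,\qquad \|h(w)+h(\bar w)\|\le\Delta,\qquad \|h(w)-h(f)\|\le\Delta. \tag{10}$$

*2. Gate relations.* Define the functions of $U$

$$\alpha_s=P(\mathsf S=s\mid U),\qquad q(w)=P(W=w\mid U),\qquad \mu_a=\sum_wq(w)h_a(w).$$

Assumption 1 gives $\mu_a=\mathbb E[Y\mid A=a,U]\in[0,1]$. For $s=(a,z)$, it also gives

$$P^\epsilon(s,w)=\mathbb E[\alpha_sq(w)],\qquad P^\epsilon(s,Y=1)=\mathbb E[\alpha_s\mu_a].$$

Fix a gate with treated cell $g$, and put $d=\min\{q(w_1),\,q(w_2)+\mu_0\}$. For every control cell $s$, property (S) implies

$$\mathbb E[\alpha_sd]\le\min\{P^\epsilon(s,w_1),\ P^\epsilon(s,w_2)+P^\epsilon(s,Y=1)\}\le2\epsilon P'(s).$$

Summing gives $\mathbb E[P(A=0\mid U)\,d]\le2\epsilon$. Positivity in (ii), or strict overlap in (iii), now yields $\mathbb Ed\le2\vartheta$.

Let $F=\{q(w_1)>q(w_2)+\mu_0\}$ and $\sigma(w)=\mathbb E[1_F\,\alpha_g\,q(w)]$. Then $0\le\sigma(w)\le P^\epsilon(g,w)$, and the following bounds hold.

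- Off $F$, we have $q(w_1)=d$. Thus $|\sigma(w_1)-\omega|\le\mathbb Ed+\epsilon\le3\vartheta$.
- On $F$, we have $q(w_2)\le d$. Thus $\sigma(w_2)\le2\vartheta$.
- With $t=\min\{1,\sigma(w_3)/\omega\}$, we have $|\sigma(w_3)-t\omega|\le\epsilon$.
- All other values together have $\sigma$-mass at most $\epsilon$.

Hence $\sigma$ is within $7\vartheta$ of $\omega([w_1]+t[w_3])$ in $\ell_1$. Moreover, $\sum_w\sigma(w)h_a(w)=\mathbb E[1_F\alpha_g\mu_a]\ge0$. For $a=0$, this is at most $\mathbb Ed\le2\vartheta$. For $a=1$, it is at most $P^\epsilon(g,Y=1)\le\epsilon$. Therefore

$$\|h(w_1)+t\,h(w_3)\|\le7\vartheta(1+\|h\|)/\omega\le\Delta. \tag{11}$$

By Equation (10), each gate thus has a $t\in[0,1]$ with $\|h(f)-t\,h(f')\|\le3\Delta$.

*3. Recovering the variables.* Let $\xi_i$ be the value of $t$ for the gate $(b_{i0}+b_{i1},o_0+o_1)$. The three gates of variable $i$ give

$$|h_{1-a}(b_{ia})|\le4\Delta,\qquad \|h(b_{i0})+h(b_{i1})-\xi_i(1,1)\|\le5\Delta.$$

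So $h$ and $h^\xi$ differ by at most $9\Delta$ on primary values. Equations (9) and (10) extend this to derived values and mirrors, giving

$$\|h-h^\xi\|\le3\Delta/\omega.$$

Equation (11) therefore holds for $h^\xi$ with error at most $7\Delta/\omega$. For an affine gate, this bounds the error in its equation. For a product gate, it bounds both $|\xi_i-t|$ and $|\xi_k-t\xi_j|$. Every equation of $\Phi$ consequently holds to within $14\Delta/\omega$.

*4. Bounding the bridge.* Equation (9) gives $1+\|h^\xi\|\le1/(4\omega)$. Hence

$$1+\|h\|\le\frac1{4\omega}+\frac{3\vartheta}{\omega^3}(1+\|h\|).$$

Since $3\vartheta/\omega^3\le1/2$, we obtain $1+\|h\|\le1/(2\omega)$. Thus $14\Delta/\omega\le7\vartheta/\omega^4\le C\vartheta$. This proves (iii), and it proves (ii) when $\vartheta=0$. □

### C.4 Finite descriptions of compatible models

For a fixed $h$, let $\mathcal P_h$ be the set of real probability arrays for $(Y,A,Z,W)$ with the following properties:

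- $Y\perp Z\mid A$ and $W\perp(A,Z)$;
- the treatment probability lies in $(0,1)\cap[\eta,1-\eta]$;
- $\mathbb E[Y-h_a(W)\mid A=a]=0$ for both $a$.

If $h\in\mathcal K_\eta$, the conditional array given $U$ lies in $\mathcal P_h$ almost surely. The mean of a bounded finite-dimensional random vector lies in the convex hull of any set that carries it. By Carathéodory's theorem, $P$ is therefore a mixture of at most $4|\mathcal Z||\mathcal W|$ members of $\mathcal P_h$.

Conversely, any such mixture defines a model satisfying Assumption 1. Let $U$ be the mixture index. When $A\ne a$, draw $Y(a)$ independently from the law of $Y$ given $A=a$ and $U$.

After clearing denominators, these conditions express $h\in\mathcal K_\eta$ by an existential polynomial formula of polynomial size with rational coefficients. Compatibility is thus in $\exists\mathbb R$. By the Tarski–Seidenberg theorem, $\mathcal E_\eta(P)$ is a finite union of intervals whose finite endpoints are algebraic.

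### C.5 Proof of Theorem 4

Apply the map $y\mapsto(1+y/\tau)/2$ to $\mathcal T$, and write the image as $\bigcup_j[l_j,u_j]\subseteq[0,1]$. An algebraic number in $[0,1]$ is the only root of a rational polynomial in some rational interval $[l,u]\subseteq[0,1]$. Membership in that interval is expressed by $y=l+(u-l)y'$ with $y'\in[0,1]$. A system can therefore fix variables at all the $l_j$ and $u_j$. With a further variable $y\in[0,1]$, add

$$\prod_j\{\xi_1-l_j-y(u_j-l_j)\}=0.$$

The possible values of $\xi_1$ are exactly $\bigcup_j[l_j,u_j]$. Proposition 8(i) and (ii) prove (a).

For (b), first approximate $\mathcal T$ by a finite set of rationals in $[-\tau,\tau]$, and take its system. Let $\epsilon\downarrow0$ through rationals. By (i), every point of the finite set is a limit of attainable effects. By compactness of the cube, the approximate solutions in (iii) approach the exact solution set uniformly. The bound on $\|h-h^\xi\|$ then shows that all attainable effects approach the finite set. □

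### C.6 Proof of Theorem 5

We use two published results.

- Solvability of equations $y=1$, $y+y'=y''$, and $yy'=1$ with variables in $[1/2,2]$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2018).
- Given triples of Boolean variables, deciding whether some assignment makes exactly one variable true in every triple is NP-complete (Schaefer, 1978).

**(a)** Substitute $y=1/2+3\xi/2$ for each variable of the first problem to obtain a system. By Proposition 8, $\mathcal K_\eta(P^0)$ is nonempty exactly when the system is solvable. Appendix C.4 gives membership in $\exists\mathbb R$.

For the second claim, plant a solution as in Dörfler et al. (2024). Write each equation as a polynomial equal to zero, multiply it by a new variable $\xi_1$, and add $\xi_1^2=\xi_1$. Then $\xi_1=0$ is always possible, while $\xi_1=1$ is possible exactly when the original instance is solvable. The identified sets are as claimed.

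**(b)** Number the Boolean variables $2,\dots,N$. Impose $\xi_i^2=\xi_i$ for all $i\le N$, and impose $\xi_i+\xi_j+\xi_k=\xi_1$ for each triple. The zero vector is a solution. A solution with $\xi_1=1$ exists exactly when the instance is satisfiable.

Put $d_0=\tau/1000$ and $\epsilon=\eta d_0/C$. Each coordinate of an approximate solution from Proposition 8(iii) is within $2d_0$ of a bit. The rounded vector satisfies each triple equation to within $9d_0<1$, and hence exactly. The effect of the causal bridge is within $2d_0+4\tau d_0+\epsilon\tau\le4d_0$ of $-\tau$ or $\tau$, according to the rounded value of $\xi_1$. Together with (i), this places the identified set within Hausdorff distance $\tau/100$ of $\{-\tau\}$ for an unsatisfiable instance, and of $\{-\tau,\tau\}$ for a satisfiable one.

For these two ideal sets, treating with probability $p$ has excess regret $\tau p$ and $\tau|p-1/2|$, respectively. The perturbation changes excess regret by at most $\tau/50$. A policy with excess regret at most $\tau/5$ therefore has $p\le.22$ in the first case and $p\ge.28$ in the second. Comparing $p$ with $1/4$ decides the instance.

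**(c)** Let $P^\star$ be the table $P^\epsilon$ for the single equation $\xi_1^2=\xi_1$, with $\epsilon=\eta d_0/C$. Give $X\in\{1,\dots,N\}$ positive rational masses with $P(X\ne1)\le d_0$. Leave $h_1$ unrestricted, and restrict $h_0$ to the subspace on which

$$h_0(b_{10},i)+h_0(b_{10},j)+h_0(b_{10},k)=h_0(b_{10},1)\quad\text{for each triple}.$$

Gaussian elimination gives features whose coefficients are a subset of the function values. By Equation (9), the radius $B=N|\mathcal W|/\omega$ includes every bridge in this subspace that equals $h^0$ or $h^1$ in each covariate stratum.

Every Boolean solution of the triple equations in (b) gives a compatible model, by applying Proposition 8(i) in each stratum. Conversely, conditioning a compatible model on $X=i$ gives a model for $P^\star$. By (iii), $h_0(b_{10},i)$ is within $3d_0$ of a bit. Since $12d_0<1$, these bits solve the triple equations exactly.

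Conditional effects lie in $[-1,1]$, so the average effect differs from the effect in stratum $1$ by at most $2d_0$. The identified set is thus within $6d_0\le\tau/100$ of the same ideal sets as in (b). The same threshold decides the instance. □

## D POPULATION CALCULATIONS

**The first three designs.** These designs share one treatment and proxy law. Given independent fair signs $U_1,U_2$, the treatment and the sign-valued proxies $W_1,W_2,Z$ are independent. The treatment probability is $1/2+U_1/5+U_2/10$, and the proxy means are $U_1/2$, $U_2/2$, and $U_2/2$. With $t=2a-1$,

$$\mathbb E[W_1\mid a,z]=\frac{t/5}{1+tz/10},\qquad \mathbb E[W_2\mid a,z]=\frac{t/10+z/4}{1+tz/10}.$$

The solutions in the declared classes have the form $h_a=h_a^\dagger+k_an_a$, where $h^\dagger$ is the generating bridge and $n_a=1-t(24W_1+2W_2)/5$. The function $n_a$ has conditional mean zero in arm $a$, and $n_0+n_1=2$. Hence

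$$c_a^h=c_a^{h^\dagger}+2k_a.$$

*Bridge selection.* Here $h_a^\dagger=1/2-a/30+3W_1/10+W_2/5$. Its cross-arm means are $8/15$ and $34/55$ for $a=0$, and $13/30$ and $23/66$ for $a=1$. The extreme contrasts over the coefficient ball occur at $(k_0,k_1)\approx(-.2136,.1737)$ and $(.0467,-.0866)$. At both points, all cross-arm means lie in $[.10,.79]$. Both extreme bridges are therefore causal. Policies are constant, so $g_{\mathrm{bc}}=0$.

*Criterion.* Here $k_0=0$ and $k_1\in[-.124,.204]$. The cross-arm means of $h_0^\dagger$ lie in $[.4,.6]$, and those of $h_1^\dagger$ are $31/60$ and $19/44$. Every solution has cross-arm means in $[.18,.93]$ and is causal.

*Joint restrictions.* The generating outcome means lie in $[.28,.72]$, and the coefficient ball gives $|k_a|\le.128$. Every solution is again interior.

**The two-world design.** Here $A$ is fair, $Z$ is independent of the other variables, and $W$ is binary. In arms $0$ and $1$, the probability of $W=1$ is $.32$ and $.68$, and the outcome mean is $m_0=.22$ and $m_1=.78$. The cross-arm means $(c_0,c_1)$ parametrize the solutions, with

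$$\|\theta\|_2^2=\frac12\sum_a\Big\{(m_a+c_a)^2+\frac{(m_a-c_a)^2}{.36^2}\Big\},\qquad \mathbb E[h_1-h_0]=.28+\frac{c_1-c_0}2.$$

On $[0,1]^2$, the squared norm is below $5.75<B^2=9$. Thus $\mathcal L$ is the whole square, and its effect range is $[-.22,.78]$. The observed range is $[-.45249,1.44399]$, which gives $g_{\mathrm{bc}}\approx.66399$. The regrets in Section 6 follow from $R_{\mathrm{ca}}(p)=\max\{.78(1-p),\,.22p\}$.
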